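# The Strength of $k$-Client Inequalities for the Metric Simple Plant Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galli and Letchford showed that the 3-client inequalities for the *Simple Plant Location Problem* (SPLP) can be separated in polynomial time. We ask how much of the integrality gap is closed, in the worst case, by all valid inequalities that involve at most $k$ clients. Assignment costs are taken to be demands times distances, and opening costs are arbitrary non-negative numbers. On graphs that exclude a fixed minor, we prove that the ratio between the optimum and the resulting bound tends to 1 as $k$ grows, uniformly in the size of the instance. On every other class of graphs, with arbitrary edge lengths, the worst-case ratio is $1.463\ldots$ for every $k$. In Euclidean space of any fixed dimension at least two, it is $1+\Theta(1/\log k)$.

**Keywords:** facility location; cutting planes; integrality gaps; graph minors

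## 1 Introduction

An instance of the *Simple Plant Location Problem* (SPLP) has a set $I$ of $m$ facilities, a set $J$ of $n$ clients, opening costs $f_i$ and assignment costs $c_{ij}$. One seeks the cheapest way to open some facilities and serve every client from one of them. Balinski's formulation [3] is

$$
\begin{aligned}
\min\quad & \textstyle\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i && &&(1)\\
\text{s.t.}\quad & \textstyle\sum_{i\in I}x_{ij}=1 && (j\in J) &&(2)\\
& x_{ij}\le y_i && (i\in I,\ j\in J) &&(3)\\
& (x,y)\in\{0,1\}^{mn+m}. && &&(4)
\end{aligned}
$$

The convex hull of its solutions is denoted by $P(m,n)$.

Galli and Letchford [19] gave a polynomial-time separation algorithm for the *3-client* inequalities, which define exponentially many facets of $P(m,n)$. Depending on the test set, these closed between 0.25% and 78% of the integrality gap on average. This leaves open whether any efficiently separable family of cuts is *guaranteed* to close nearly all of the gap on geographical instances, such as those in the plane or on a planar network.

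We answer this question with the natural extension of their family. A *$k$-client inequality* is a valid inequality for $P(m,n)$ that uses the $x$ variables of at most $k$ clients. It may involve any number of facilities. Let $Q_k$ be the set of points satisfying all $k$-client inequalities, let $\mathrm{LB}_k$ be the minimum of (1) over $Q_k$, and let $\mathrm{OPT}$ be the integer optimum. The polytope $Q_k$ does not depend on the costs, and for fixed $k$ one can separate over it in polynomial time.

An instance is *metric* if the facilities and clients lie in a metric space and $c_{ij}=w_j\,d(i,j)$, with demands $w_j>0$ and opening costs $f_i\ge0$. It is an instance *on the graph $G$* if $d$ is the shortest-path metric of $G$ for some positive edge lengths. The *worst-case ratio* of a class of instances is the supremum of $\mathrm{OPT}/\mathrm{LB}_k$ over its members with $\mathrm{OPT}>0$. We prove the following.

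- For all $h$ and $\varepsilon>0$, there is a $k$ such that $\mathrm{OPT}\le(1+\varepsilon)\mathrm{LB}_k$ for every instance on a $K_h$-minor-free graph (Theorem 2).
- On a class of graphs that excludes no minor, the worst-case ratio is $1.463\ldots$ for every $k$, exactly as it is without cuts (Theorem 3). Thus $k$-client inequalities close the gap on a class of graphs if and only if the class excludes a minor.
- In metrics of bounded doubling dimension, the worst-case ratio is $1+O(1/\log k)$ (Theorem 1). This is tight already in the Euclidean plane with unit demands (Theorem 4).

We know of no earlier polynomially separable family of inequalities for $P(m,n)$ with a guarantee of $1+\varepsilon$, even in the Euclidean plane.

Section 2 reviews the work that we build on. The upper bounds on the ratio are proved in Section 3 and the lower bounds in Section 4. Section 5 contains some closing remarks.

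Graphs are connected, and logarithms are to base 2. We write $(a)_+$ for $\max\{a,0\}$ and $f(S)$ for $\sum_{i\in S}f_i$, and similarly for other vectors. We let $d(v,S)=\min_{i\in S}d(v,i)$, with $d(v,\emptyset)=\infty$. A maximum over the empty set is 0. A node of a rooted tree counts as its own ancestor and descendant.

## 2 Literature Review

Subsection 2.1 concerns the polytope, and Subsection 2.2 concerns approximation. Subsection 2.3 states a decomposition theorem that we will use.

### 2.1 Valid inequalities and separation

Many facets of $P(m,n)$ are known [7, 8, 12, 20]. Cho *et al.* [7, 8] described $P(m,n)$ completely for $n\le3$. Their results show that $Q_1$ and $Q_2$ both equal the LP relaxation of (1)–(4), and that $Q_3$ is the relaxation studied in [19].

The projection of $P(m,n)$ onto $y$ and the $x$ variables of $k$ given clients is a copy of $P(m,k)$. For fixed $k$, one can optimise over $P(m,k)$ in polynomial time by listing the $m^k$ assignments. Separation over $Q_k$ is therefore polynomial, by the equivalence of separation and optimisation [21].

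The strength of cuts with restricted support has been analysed for general sparse integer programs by Dey *et al.* [13]. Their bounds depend on the pattern of the constraint matrix. In our setting this pattern is always the same, and all of the structure lies in the objective.

### 2.2 Approximation

Let $\alpha_*=1.463\ldots$ be the solution of $\alpha_*=1+2e^{-\alpha_*}$. A construction of Guha and Khuller [22] shows that $\mathrm{OPT}/\mathrm{LB}_1$ can approach $\alpha_*$ on metric instances. Building on recent work on the $k$-median problem, Hajiaghayi *et al.* [23, Theorem 1.1] proved that every metric instance satisfies

$$\mathrm{OPT}\le\alpha_*\,\mathrm{LB}_1. \tag{5}$$

(They assume unit demands and rational data. The general case follows by replicating clients and by continuity.) For a probabilistic analysis of the LP relaxation, see [1].

Approximation schemes have been given for the Euclidean plane [2], doubling metrics [9], planar graphs [11], and minor-free graphs with equal opening costs [10]. They rest on dynamic programming or local search, and give no information about $P(m,n)$.

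Closest in spirit to our upper bounds is the work of Romero *et al.* [27]. They show that Sherali–Adams relaxations approximate maximum constraint satisfaction problems on minor-free graphs. They also compare structures of bounded treedepth with structures of bounded size, and Proposition 2 below plays a similar role here. Unlike a Sherali–Adams relaxation, however, $Q_k$ has no variables for joint events: its local distributions agree only on single variables.

### 2.3 Decomposing minor-free graphs

We use the *buffered cop decomposition* of Chang *et al.* [6], together with a counting lemma of Filtser [17]. Both are stated in [4, Theorem 2.4 and Lemma 2.5].

**Proposition 1 ([6, 17])** *Let $G$ be a $K_h$-minor-free graph with positive edge lengths, and let $\varepsilon,R>0$. The vertices of $G$ can be partitioned into sets $V_\eta$, indexed by the nodes of a rooted tree, with the following properties. Here $G_\eta$ is the subgraph induced by the union of the sets $V_\zeta$ over all descendants $\zeta$ of $\eta$.*

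*(i) For each $\eta$, there are at most $h$ shortest paths of $G_\eta$, with a common first vertex $r_\eta$, such that every vertex of $V_\eta$ is within distance $\varepsilon$, in $G_\eta$, of a vertex on one of them.*

*(ii) Each $\eta$ has a set of at most $h$ proper ancestors such that every edge leaving $G_\eta$ ends in $V_\xi$ for some $\xi$ in this set.*

*(iii) Each $\eta$ has at most $c$ ancestors $\zeta$ such that $V_\eta$ and $V_\zeta$ are within distance $R$ in $G_\zeta$, where $c$ depends only on $h$ and $R/\varepsilon$.*

Property (ii) follows from the tree decomposition property in [4], where the bag of $\eta$ is the union of the sets $V_\xi$ for fewer than $h$ ancestors $\xi$, including $\eta$. Indeed, an edge leaving $G_\eta$ lies in the bag of a descendant of $\eta$. Its outer end also lies in the bag of a proper ancestor of $\eta$, and hence in the bag of $\eta$.

## 3 Upper Bounds

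Subsection 3.1 reduces the analysis to a bounded range of distances, and Subsection 3.2 treats doubling metrics. Subsection 3.3 shows that $Q_k$ is nearly exact for costs described by a shallow tree. Subsection 3.4 finds such trees in minor-free graphs.

In this section we fix a metric instance and a point $(x,y)\in Q_k$ of cost $\mathrm{LB}_k$.

### 3.1 Reduction to one scale

It is convenient to work with profits. For any non-negative $m\times n$ matrix $g$ and any non-negative vector $f$, the *value* of a set $S\subseteq I$ is $\sum_j\max_{i\in S}g_{ij}-f(S)$. Let $V(g,f)\ge0$ be the largest value of any set, and define the *excess*

$$\operatorname{exc}(g,f)=\sum_{i,j}g_{ij}x_{ij}-\sum_if_iy_i-V(g,f).$$

**Lemma 1** *(a) If $g$ has at most $k$ non-zero columns, then $\operatorname{exc}(g,f)\le0$.*

*(b) If $g'_{ij}\le g_{ij}\le g'_{ij}+e_j$ for all $i,j$, then $\operatorname{exc}(g,f)\le\operatorname{exc}(g',f)+e(J)$.*

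*(c) Suppose that $I\cup J$ is partitioned into blocks, and $g_{ij}=0$ whenever $i$ and $j$ lie in different blocks. Then $\operatorname{exc}(g,f)$ is the sum of the excesses of the blocks, where the data of each block are extended by zeros.*

**Proof.** In (a), $\sum g_{ij}x_{ij}-\sum f_iy_i\le V(g,f)$ is a $k$-client inequality. Part (b) follows from (2) and $V(g,f)\ge V(g',f)$. In (c), each of the three terms is additive over the blocks. □

Next we cap the assignment costs, using the radii of Mettu and Plaxton [26]. (These radii are also used to define penalties in [23].) Let $\rho_i$ be the least non-negative number with

$$\sum_jw_j\big(\rho_i-d(i,j)\big)_+=f_i.$$

For a point $v$, let $t(v)=\min_i\{d(v,i)+2\rho_i\}$. Note that $|t(u)-t(v)|\le d(u,v)$. Put

$$\bar g_{ij}=w_j\big(t(j)-d(i,j)\big)_+,\qquad \Gamma=\sum_jw_j\,t(j).$$

**Lemma 2** *We have $\mathrm{OPT}\le\Gamma\le3\,\mathrm{LB}_k$ and $\mathrm{OPT}-\mathrm{LB}_k\le\operatorname{exc}(\bar g,f)$.*

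**Proof.** For all $i,j$ we have $t(j)\le3\max\{d(i,j),\rho_i\}$, that is,

$$t(j)/3\le d(i,j)+\big(\rho_i-d(i,j)\big)_+ .$$

Multiplying by $w_jx_{ij}$, summing, and using (2) and (3) gives $\Gamma\le3\,\mathrm{LB}_k$.

The value of a set $S$ under $(\bar g,f)$ is

$$\Gamma-\sum_jw_j\min\{t(j),d(j,S)\}-f(S).$$

Let $S$ be inclusion-wise maximal among the sets of largest value. We claim that $d(i,S)\le2\rho_i$ for all $i$.

Otherwise, choose a violating $i$ with $\rho_i$ as small as possible. Let $j$ be any client with $d(i,j)<\rho_i$, so that $d(j,S)>\rho_i$. If $t(j)<\rho_i$, then the facility $i'$ defining $t(j)$ has $\rho_{i'}<\rho_i$. Hence $d(j,S)\le d(j,i')+2\rho_{i'}<\rho_i$, which is false. So $\min\{t(j),d(j,S)\}\ge\rho_i$ for every such $j$. Adding $i$ to $S$ therefore saves at least $\sum_jw_j(\rho_i-d(i,j))_+=f_i$, contradicting the choice of $S$.

The claim gives $S\neq\emptyset$ and $d(j,S)\le t(j)$ for all $j$. Thus $\mathrm{OPT}\le\Gamma-V(\bar g,f)\le\Gamma$. Finally, $c_{ij}\ge w_jt(j)-\bar g_{ij}$, so $\mathrm{LB}_k\ge\Gamma-\sum\bar g_{ij}x_{ij}+\sum f_iy_i$. Subtracting completes the proof. □

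Let $I'\subseteq I$, $J'\subseteq J$ and $\sigma>0$ be such that $\sigma\le t(j)\le R\sigma$ for all $j\in J'$. The restriction of $(\bar g,f)$ to $I'$ and $J'$, extended by zeros, will be called an *$R$-piece* with *unit* $\sigma$. The next lemma splits the instance into pieces. Splitting by magnitude is also a step in [11].

**Lemma 3** *Let $L$ be a positive integer and $\beta\ge0$. If every $2^L$-piece has excess at most $\beta\sigma\,w(J')$, then $\mathrm{OPT}\le(1+3\beta+9/L)\,\mathrm{LB}_k$.*

**Proof.** Choose $\theta$ uniformly in $[0,L)$. Put each facility or client $v$ with $t(v)>0$ in block number $\lfloor(\log t(v)-\theta)/L\rfloor$. Since $\bar g_{ij}\le w_j\min\{t(i),t(j)\}$, those with $t(v)=0$ carry no profit, and they form one more block, of excess at most 0. Now set all profits between different blocks to zero.

Consider a client $j$ with $t(j)>0$, whose block corresponds to the interval $[\sigma,2^L\sigma)$. The quantity $u=\log(t(j)/\sigma)$ is uniform in $[0,L)$. A facility $i$ in a lower block has $\bar g_{ij}\le w_j\sigma=2^{-u}w_jt(j)$. A facility with $\bar g_{ij}>0$ has $t(i)<2t(j)$, so it can lie in a higher block only if $u>L-1$. The largest profit lost by $j$ thus has expectation at most

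$$\Big(\frac1{L\ln2}+\frac1L\Big)w_jt(j)\le\frac3L\,w_jt(j).$$

By Lemma 1(b) and (c), a suitable $\theta$ gives $\operatorname{exc}(\bar g,f)\le(\beta+3/L)\Gamma$. Now apply Lemma 2. □

When we analyse a piece, we divide all distances and opening costs by $\sigma$. So we may assume that its unit is 1.

### 3.2 Doubling metrics

A metric space has *doubling constant* $\lambda$ if each ball can be covered by $\lambda$ balls of half the radius. Euclidean spaces of fixed dimension have this property.

**Theorem 1** *For each $\lambda\ge2$ there is a constant $C_\lambda$ such that, for all $k\ge2$, every metric instance in a space with doubling constant $\lambda$ satisfies $\mathrm{OPT}\le(1+C_\lambda/\log k)\,\mathrm{LB}_k$.*

**Proof.** Let $L$ be a positive integer, $R=2^L$ and $\Delta=2\lambda^3R^2L$. Consider an $R$-piece with unit 1. We cluster it by the standard method of random balls [5].

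Take a maximal set of points of $I\cup J$ with pairwise distances above $\Delta$, call them *centres*, and order them. Choose $r$ uniformly in $[\Delta,2\Delta]$, and assign each point to the first centre within distance $r$.

If a client $j$ is separated from a facility within distance $R$ of it, then $|d(j,z)-r|\le R$ for some centre $z$ with $d(j,z)\le3\Delta$. There are at most $\lambda^3$ such centres, so this has probability at most $2R\lambda^3/\Delta=1/(RL)$. The profits of $j$ are at most $Rw_j$. By Lemma 1(b), for some $r$, deleting all profits between clusters lowers the excess by at most $w(J')/L$.

The clients of a cluster can be divided into at most $\lambda^s$ groups of diameter at most $1/L$, where $s=\lceil\log(4\Delta L)\rceil$. For each facility $i$ of the cluster, replace $(t(j)-d(i,j))_+$ by its minimum $\gamma_i$ over the group of $j$. Each entry falls by at most $2/L$, so the total excess falls by at most $2w(J')/L$.

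Now move the whole demand of each group to a member $j$ that maximises $\sum_i\gamma_ix_{ij}$. No set of facilities changes its value, so the excess does not fall. Each cluster is left with at most $\lambda^s$ non-zero columns.

If $k\ge\lambda^s$, Lemma 1 shows that the piece has excess at most $3w(J')/L$, and Lemma 3 gives $\mathrm{OPT}\le(1+18/L)\,\mathrm{LB}_k$. Since $s=O(L+\log\lambda)$, we can take $L$ proportional to $\log k$ when $k$ is large. For the remaining $k$, use $\mathrm{OPT}\le3\,\mathrm{LB}_k$. □

### 3.3 Shallow trees of hubs

In a planar graph, a ball can contain arbitrarily many clients that are far apart, so merging nearby clients is no longer enough. Instead we will discard most parts of the instance and reweight the rest.

A *hub tree* is a rooted tree whose leaves are the facilities and clients. The other nodes are called *hubs*, and the *depth* is the largest number of hubs above a leaf. Each facility *activates* some of the hubs above it. Each client $j$ has a *weight* $u_j\ge0$, and a profit $p_{zj}\in[0,u_j]$ for each hub $z$ above it. The tree *represents* the matrix

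$$g_{ij}=\max\{p_{zj}: z\text{ lies above }j\text{ and is activated by }i\}.$$

For a depth $\tau$ and a number $\delta>0$, put $K=2^\tau+2+2/\delta$.

**Lemma 4** *Let $g$ be represented by a hub tree of depth at most $\tau$, and let $f\ge0$. Let $z$ be a hub, and let $U>0$ be the total weight below it. There are multipliers $\xi_a\ge0$ for the children $a$ of $z$, at most $K$ of them non-zero, and a vector $f'\ge0$, with the following property. Multiply the weights and profits of the clients in the subtree of each $a$ by $\xi_a$, and let $g'$ be the new matrix. Then the total weight below $z$ is still $U$, and*

$$\operatorname{exc}(g,f)\le\operatorname{exc}(g',f')+\tau\delta U.$$

**Proof.** We identify a child $a$ with the set of leaves in its subtree, and write $U_a$ for their total weight. Call $a$ *small* if $U_a\le\delta U$, and call a facility $i$ *cheap* if $f_i\le\delta U$. At most $1/\delta$ children are not small, and they receive the multiplier 1.

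Let $Z$ be the set of ancestors of $z$, so $|Z|\le\tau$. Given a small child $a$, a set $A\subseteq Z$ and a set $S$ of facilities in $a$, declare a hub *available* if it lies in $A$, or if it lies outside $Z$ and is activated by $S$. Let $\pi_a(A,S)$ be the total profit of the clients in $a$ when each uses its best available hub. Define

$$V_a(A)=\max_S\{\pi_a(A,S)-f(S)\},\qquad \Lambda_a=\sum_{j\in a}\sum_{i\in I}g_{ij}x_{ij}-\sum_{\text{cheap }i\in a}f_iy_i,$$

where $S$ ranges over the sets of cheap facilities in $a$. Note that $V_a(A)\ge0$.

Consider the following system, in which $a$ ranges over the small children:

$$
\begin{gathered}
\sum_a\xi_aV_a(A)=\sum_aV_a(A)\quad(A\subseteq Z),\qquad \sum_a\xi_a\Lambda_a=\sum_a\Lambda_a,\qquad\sum_a\xi_aU_a=\sum_aU_a,\\
\xi_a\ge0,\qquad\xi_aU_a\le\delta U .
\end{gathered}
$$

The all-ones vector is feasible, so the polyhedron has a vertex $\xi$. At this vertex, at most $2^\tau+2$ variables attain neither of their bounds, and at most $1/\delta$ attain the upper bound. Hence at most $K$ multipliers are non-zero in all.

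Put $f'_i=\xi_af_i$ for each cheap facility $i$ in a small child $a$, and $f'_i=f_i$ otherwise. The last two equations preserve $U$ and $\sum g_{ij}x_{ij}-\sum f_iy_i$. It remains to prove that $V(g',f')\le V(g,f)+\tau\delta U$.

Take any $S'\subseteq I$. Let $A$ be the set of hubs in $Z$ that it activates, and let $S_0$ be the part of $S'$ outside the small children. The profit of a client outside the small children is determined by $A$ and $S_0$. The clients and facilities of a small child $a$ contribute to the new value of $S'$ the amount

$$\xi_a\pi_a(A,S'\cap a)-f'(S'\cap a)\;\le\;\xi_aV_a(A)-\sum_{i\in S'\cap a}(f_i-\delta U)_+. \tag{6}$$

If all facilities of $S'\cap a$ are cheap, then (6) holds by the definition of $V_a$. Otherwise $f'(S'\cap a)\ge\delta U+\sum_{i\in S'\cap a}(f_i-\delta U)_+$, while the profit is at most $\xi_aU_a\le\delta U$, so (6) holds again.

Choose $S_1\subseteq S'\setminus S_0$, with $|S_1|\le\tau$, such that $S_0\cup S_1$ activates all of $A$. Let $S_a$ attain $V_a(A)$, and consider the set $S=S_0\cup S_1\cup\bigcup_aS_a$ under the old data. The clients outside the small children earn at least as much as under $S'$. The clients in the small children, net of the cost of the sets $S_a$, earn at least $\sum_aV_a(A)=\sum_a\xi_aV_a(A)$. Also

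$$f(S_1)\le\tau\delta U+\sum_{i\in S_1}(f_i-\delta U)_+.$$

Comparing with (6), the old value of $S$ is at least the new value of $S'$ minus $\tau\delta U$. □

**Proposition 2** *If $g$ is represented by a hub tree of depth at most $\tau$, and $k\ge K^\tau$, then $\operatorname{exc}(g,f)\le\tau^2\delta\,u(J)$ for every $f\ge0$.*

**Proof.** Working from the root downwards, one level at a time, apply Lemma 4 to every hub that currently has positive weight below it. The total weight never changes, and hubs on one level have disjoint subtrees. So each of the at most $\tau$ levels lowers the excess by at most $\tau\delta\,u(J)$. At the end, each hub has at most $K$ children of positive weight. Hence at most $K^\tau$ clients have positive weight, and Lemma 1(a) applies. □

### 3.4 Minor-free graphs

We first shorten the tree of Proposition 1 by deleting nodes at random. The argument adapts the layering of chordal graphs used by Dvořák [14] and by Dvořák and Sereni [15].

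Suppose that each node $\eta$ of a rooted tree has a set $B(\eta)$ of at most $b$ ancestors, including $\eta$, such that

$$\zeta,\zeta'\in B(\eta)\text{ and }\zeta'\text{ is an ancestor of }\zeta\ \Longrightarrow\ \zeta'\in B(\zeta). \tag{7}$$

A *chain* is a sequence of nodes $\eta_1,\eta_2,\dots$ with $\eta_{s+1}\in B(\eta_s)\setminus\{\eta_s\}$.

**Lemma 5** *For every positive integer $N$, there is a random set $X$ that contains each node with probability at most $(b-1)/N$, such that every chain avoiding $X$ has at most $N^{b-1}$ nodes.*

**Proof.** We use induction on $b$, the case $b=1$ being trivial. Define the *level* $\ell(\eta)$ to be 0 if $B(\eta)=\{\eta\}$. Otherwise let $\ell(\eta)=\ell(\hat\eta)+1$, where $\hat\eta$ is the highest node of $B(\eta)$.

Every $\zeta\in B(\eta)\setminus\{\eta\}$ has level $\ell(\eta)-1$ or $\ell(\eta)$. This is clear for $\zeta=\hat\eta$. For any other $\zeta$, (7) gives $\hat\eta\in B(\zeta)\setminus\{\zeta\}$, and induction from the root gives $\ell(\hat\eta)\in\{\ell(\zeta)-1,\ell(\zeta)\}$, as required.

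Let $B'(\eta)$ consist of the nodes of $B(\eta)$ with level $\ell(\eta)$. These sets satisfy (7) and have at most $b-1$ elements. Let $X$ be the random set obtained for $B'$, together with all nodes whose level lies in a uniformly random residue class modulo $N$. A chain avoiding $X$ visits at most $N$ levels, and its nodes on each level form a chain for $B'$. □

The next lemma is related to the additive embeddings of minor-free metrics studied in [6, 18]. What matters here is that the depth does not depend on the size of the graph.

**Lemma 6** *For all $h$, $R\ge1$ and $\varepsilon>0$, there is a $\tau$ with the following property. Let $(g,f)$ be an $R$-piece, with unit 1, of an instance on a $K_h$-minor-free graph. Then some hub tree of depth at most $\tau$ and total weight $R\,w(J')$ represents a matrix $g'$ such that $g'_{ij}\le g_{ij}\le g'_{ij}+e_j$ for all $i,j$, where $e(J)\le7\varepsilon\,w(J')$.*

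**Proof.** Take the partition of Proposition 1. Let $B(\eta)$ be the set of ancestors $\zeta$ of $\eta$ such that some vertex of $G_\eta$ is within distance $R$ of $V_\zeta$ in $G_\zeta$. These sets satisfy (7), since $G_\eta\subseteq G_\zeta$ for every ancestor $\zeta$.

If $\zeta\in B(\eta)\setminus\{\eta\}$, the witnessing path leaves $G_\eta$, so it meets one of the at most $h$ sets $V_\xi$ in (ii). Then $\zeta$ is one of the ancestors of $\xi$ counted in (iii). Thus $|B(\eta)|\le b$, where $b=hc+1$.

Apply Lemma 5 with $N=\lceil Rb^2/\varepsilon\rceil$ to obtain $X$. Put $W=2R^2N^{b-1}/\varepsilon$, and choose $\theta$ uniformly in $[0,W)$, independently of $X$.

*Addresses.* For a vertex $v$ of $G_\zeta$, let $\phi_\zeta(v)$ be its distance from $r_\zeta$ in $G_\zeta$, and let

$$a_\zeta(v)=\lfloor(\phi_\zeta(v)+\theta)/W\rfloor.$$

Both are infinite if $v$ cannot be reached from $r_\zeta$ in $G_\zeta$.

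Give each vertex $v\in V_\eta$ a chain, as follows. Start at the lowest node of $B(\eta)\setminus X$; if there is none, the chain is empty. From the current node $\zeta$, move to the lowest node of $B(\zeta)\setminus(X\cup\{\zeta\})$, for as long as there is one. By (7), the nodes of $B(\eta)\setminus X$ above the current node $\zeta$ always lie in $B(\zeta)$. So the chain contains all of $B(\eta)\setminus X$. Moreover, the part of the chain above any of its nodes is determined by that node.

The *address* of $v$ is the sequence of pairs $(\zeta,a_\zeta(v))$, as $\zeta$ runs through this chain from the top down. It has length at most $N^{b-1}$.

*Portals.* Fix a pair $(\zeta,a)$ with $a$ finite. On the paths given by (i) for $\zeta$, consider the vertices at which $\phi_\zeta+\theta$ lies within $R+\varepsilon$ of the interval $[aW,(a+1)W]$. Divide this range into intervals of length at most $\varepsilon$. Keep one vertex for each path and each interval, where there is one, and call these the *portals* of $(\zeta,a)$. Their number is bounded in terms of $h$, $R$ and $\varepsilon$. If $a_\zeta(v)=a$, then every vertex of $V_\zeta$ within distance $R$ of $v$ in $G_\zeta$ is within distance $2\varepsilon$ of a portal.

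*The hub tree.* Form the tree of all prefixes of the addresses of facilities and clients. Replace each prefix by a path of hubs. This path contains one hub that is never activated. If the prefix ends in $(\zeta,a)$, the path also contains a hub $(q,r)$ for each portal $q$ of $(\zeta,a)$ and each $r\in\{\varepsilon,2\varepsilon,\dots,\lceil R/\varepsilon\rceil\varepsilon\}$. Attach each facility and client to the bottom of the path for its address. The depth is bounded by some $\tau=\tau(h,R,\varepsilon)$.

A facility $i\in I'$ activates the hubs $(q,r)$ above it with $d(i,q)\le r$. A client $j\in J'$ has weight $Rw_j$, and earns $w_j(t(j)-d(j,q)-r)_+$ from a hub $(q,r)$ above it. The other facilities activate nothing, and the other clients have weight 0. The triangle inequality gives $g'\le g$.

*The error.* Call a client $j\in J'$, located in $V_\eta$, *good* if two conditions hold. First, $B(\eta)\cap X=\emptyset$. Second, for no $\zeta$ in its chain is $\phi_\zeta(j)+\theta$ within $R$ of a multiple of $W$. The probability that $j$ is not good is at most $b^2/N+2RN^{b-1}/W\le2\varepsilon/R$.

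Let $j$ be good, and let $g_{ij}>0$, so that a shortest path $P$ from $i$ to $j$ has length below $R$. Let $\zeta$ be a node of least depth such that $V_\zeta$ meets $P$. By (ii), $P$ lies in $G_\zeta$. So $\zeta$ belongs to the sets $B(\cdot)$ of the nodes containing $i$ and $j$. Since $j$ is good, $\zeta\notin X$. Hence the chains of $i$ and $j$ both contain $\zeta$, and they agree above it.

For each node $\zeta'$ in this common part, $P$ lies in $G_{\zeta'}$. Since $j$ is good, $a_{\zeta'}(i)=a_{\zeta'}(j)$. So the two addresses share a prefix ending in $(\zeta,a_\zeta(j))$, and $a_\zeta(j)$ is finite by (i).

Some portal $q$ of this pair is within $2\varepsilon$ of $P$, which gives $d(i,q)+d(q,j)\le d(i,j)+4\varepsilon$. If $d(i,q)>R$, then $g_{ij}\le4\varepsilon w_j$. Otherwise $i$ activates a hub $(q,r)$ above $j$ with $r\le d(i,q)+\varepsilon$. In both cases $g_{ij}\le g'_{ij}+5\varepsilon w_j$.

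We may therefore take $e_j=5\varepsilon w_j$ for good clients, $e_j=Rw_j$ for the other clients of $J'$, and $e_j=0$ outside $J'$. The expectation of $e(J)$ is at most $7\varepsilon\,w(J')$, so some choice of $X$ and $\theta$ is as required. □

**Theorem 2** *For all $h$ and $\varepsilon>0$, there is a $k=k(h,\varepsilon)$ such that every instance on a $K_h$-minor-free graph satisfies $\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{LB}_k$.*

**Proof.** Let $L=\lceil1/\varepsilon\rceil$ and $R=2^L$. Take $\tau$ from Lemma 6, put $\delta=\varepsilon/(R\tau^2)$, and let $k=\lceil K^\tau\rceil$. By Lemma 6, Lemma 1(b) and Proposition 2, every $R$-piece with unit 1 has excess at most $8\varepsilon\,w(J')$. Lemma 3 then gives $\mathrm{OPT}\le(1+33\varepsilon)\,\mathrm{LB}_k$. Now replace $\varepsilon$ by $\varepsilon/33$. □

## 4 Lower Bounds

Subsection 4.1 shows that Theorem 2 cannot be extended to any other class of graphs. Subsections 4.2 to 4.4 show that Theorem 1 is tight.

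Both constructions specify a vector $y\in[0,1]^m$ and a set $N(j)\subseteq I$ for each client $j$. We then put $x_{ij}=y_i$ for $i\in N(j)$, and $x_{ij}=0$ otherwise.

**Lemma 7** *Suppose that, for every set $T$ of at most $k$ clients, there is a random set $S\subseteq I$ such that $|S\cap N(j)|=1$ for all $j\in T$, and $\Pr[i\in S]=y_i$ for all $i\in\bigcup_{j\in T}N(j)$. Then $(x,y)\in Q_k$.*

**Proof.** Take a $k$-client inequality, and a non-empty set $T$ of at most k clients that includes those it uses. Inside $\bigcup_{j\in T}N(j)$, open the facilities of $S$. Open every other facility $i$ with probability $y_i$. Assign each $j\in T$ to its open facility in $N(j)$, and the other clients to arbitrary open facilities. The expectation of this random solution agrees with $(x,y)$ on all variables of the inequality. □

### 4.1 Classes that exclude no minor

We use a version of the Guha–Khuller instances [22] that has no short cycles.

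**Theorem 3** *Let $\mathcal G$ be a class of graphs such that every graph is a minor of a member of $\mathcal G$. For every $k\ge1$, the worst-case ratio of the instances on graphs in $\mathcal G$ equals $\alpha_*$.*

**Proof.** The upper bound is (5). For the lower bound, fix a small $\delta>0$, then a large integer $\ell$, and let $m$ be large. Create $n_0=\lceil\delta^{-2}\rceil m$ clients, each with an independent, uniformly random $\ell$-element set $N(j)\subseteq I$.

A set $S$ of $\beta m/\ell$ facilities misses $N(j)$ with probability $(1-\beta/\ell)^\ell+o(1)$. This is at least $e^{-\beta}-\delta$ for all $\beta\in[0,\ell]$. By Hoeffding's inequality, with probability at least $1-2^me^{-2m}$, every set $S$ misses at least $(e^{-\beta}-2\delta)n_0$ of the sets $N(j)$.

In the bipartite graph joining each $j$ to $N(j)$, the expected number of cycles with at most $k$ clients is bounded as $m\to\infty$. So we can choose an outcome with the property above, and destroy all of these cycles by deleting at most $\delta n_0$ clients.

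Let $c_{ij}=1$ for $i\in N(j)$ and $c_{ij}=3$ otherwise. Let $f_i=(\alpha_*-1)n_0\ell/m$. Opening $\beta m/\ell$ facilities then costs at least

$$\big(1+(\alpha_*-1)\beta+2e^{-\beta}-7\delta\big)n_0\;\ge\;(\alpha_*^2-7\delta)\,n_0,$$

since the left-hand side is smallest at $\beta=\alpha_*$.

Put $y_i=1/\ell$ for all $i$, so that $(x,y)$ costs at most $\alpha_*n_0$. Any set $T$ of at most $k$ clients spans a forest with its neighbours. Root each component at a client, and open one of that client's facilities uniformly at random. Every further client is reached through one facility that has already been decided. If this facility is open, close the other $\ell-1$. Otherwise, open one of them uniformly at random. Each facility is opened with probability $1/\ell$, so $(x,y)\in Q_k$ by Lemma 7. The ratio is thus at least $\alpha_*-7\delta$.

Finally, the costs $c_{ij}$ are the shortest-path distances of a complete bipartite graph with edge lengths 1 and 3. This graph is a minor of some $G\in\mathcal G$. Give the contracted edges of $G$ very small lengths and the deleted edges very large ones. The resulting instances on $G$ have costs arbitrarily close to $c$. □

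### 4.2 A labelling problem

The Euclidean construction starts from a problem on a tree whose optimum cannot be certified by looking at few leaves.

Given $k\ge2$, let $s\ge2$ be the least integer with $(s-1)2^s\ge\log k$. Put $D=2^s$ and $L=sD$. Then $k\le(D/2)^D$, and the minimality of $s$ gives $L\le8\log k$.

Take a complete binary tree of depth $L$, and label its nodes with elements of $\mathbb Z_3=\{0,1,2\}$. A non-leaf node of depth $r$ and its two children have a triple of labels. The *allowed* triples are:

- if $s$ does not divide $r+1$: $(0,0,0)$, $(1,1,1)$, $(2,2,1)$ and $(2,1,2)$;
- if $s$ divides $r+1$: $(1,2,2)$, $(2,0,2)$, $(2,2,0)$, $(2,2,2)$, and $(0,a,b)$ for all $a,b\in\{0,2\}$.

At the root we allow only the triples beginning with 2. A labelling is *valid* if all of its triples are allowed. Any label at a non-root node can be extended to the subtree of that node using allowed triples.

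**Lemma 8** *(a) In a valid labelling, at least a quarter of the leaves have label 2.*

*(b) For every set $U$ of at most $k$ leaves, there is a random valid labelling in which each leaf of $U$ has label 2 with probability $1/7$, and label 0 otherwise.*

**Proof.** Consider a non-leaf node with label 2 whose depth is a multiple of $s$. It has $D$ descendants $s$ levels lower. At least $D-1$ of them have label 2, and any chosen one of them can be given label 0. Part (a) follows, since $(1-1/D)^D\ge1/4$.

For (b), work downwards. At each such node, give label 0 to one of the $D$ descendants, chosen with probability proportional to the number of leaves of $U$ below it. (If there are no such leaves, choose arbitrarily.) Below a node with label 0, use only 0.

Fix a leaf in $U$, and let $n_l$ be the number of leaves of $U$ below its ancestor of depth $sl$. Then $n_0\le k$ and $n_D=1$. By the inequality of arithmetic and geometric means, this leaf has label 2 with probability

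$$\prod_{l=1}^D\Big(1-\frac{n_l}{n_{l-1}}\Big)\le\exp\Big(-\sum_{l=1}^D\frac{n_l}{n_{l-1}}\Big)\le\exp\big(-Dk^{-1/D}\big)\le e^{-2}<\frac17 .$$

Changing the label of a leaf from 0 to 2 preserves validity, so we can raise this probability to exactly $1/7$. □

### 4.3 Hiding the labels

The distribution in Lemma 8(b) depends on $U$, whereas $y$ must not. We therefore encode the labels so that no single facility reveals anything about those of the non-leaf nodes. We use secret sharing, in the spirit of private circuits [24], together with the protocol of Feige, Kilian and Naor [16].

Write each label as a sum of three *shares* in $\mathbb Z_3$. Fix a non-leaf node, let $A=\mathbb Z_3^3$, and let $\chi:A\to\mathbb Z_2$ be the indicator of its allowed triples. The node has twelve variables, which we call *wires*:

- the nine shares of the node and its two children;
- a *key* $(\theta,\psi)$, where $\theta\in A$ and $\psi:A\to\mathbb Z_2$;
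- a *table* $\Phi:A\to\mathbb Z_2$;
- a *pointer* $(p,q)\in A\times\mathbb Z_2$.

Let $a'\in A$ list the sum of the first two shares of each of the three labels, and let $a''\in A$ list the third shares. The triple of labels is $a'+a''$. We impose three *checks*:

$$
\begin{aligned}
&\Phi(u)=\psi(u)+\chi(a'+u-\theta)\quad(u\in A), &&(8)\\
&p=a''+\theta\ \text{ and }\ q=\psi(p), &&(9)\\
&\Phi(p)=q+1. &&(10)
\end{aligned}
$$

They involve 8, 5 and 2 wires, respectively. A leaf has only its three shares as wires, and a single check, which says that their sum is 0 or 2.

**Lemma 9** *(a) If (8)–(10) hold, then the triple $a'+a''$ is allowed.*

*(b) Fix an allowed triple. Choose the shares uniformly subject to their sums, choose the key uniformly and independently, and define the table and pointer by (8) and (9). Then (10) holds. Moreover, the joint distribution of the wires of any one check, and that of any two wires, do not depend on the triple.*

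**Proof.** Equations (8) and (9) give $\Phi(p)=q+\chi(a'+a'')$. This proves (a) and the first assertion of (b).

Any set of shares that omits at least one share of each label is uniformly distributed, and is independent of the key. This settles checks (8) and (9), as well as all pairs consisting of two shares, or of the key and another wire.

Now condition on all nine shares. Then $p$ is uniform, because $\theta$ is. Given also $\theta$, the table $\Phi$ is uniform, because $\psi$ is. Finally, $q$ is determined by (10). So the table and pointer have a fixed joint distribution and are independent of the shares. This settles (10) and the remaining pairs. □

### 4.4 The Euclidean instance

We first explain how the SPLP can express that a disc contains exactly one open facility. Suppose that facilities have been placed in the plane, together with some discs. Put a client $j$ of unit demand at the centre of each disc. Let $\alpha_j$ be the radius, and let $N(j)$ be the set of facilities in the disc. Let $\mu_j>0$ be a *margin*, meaning that $|d(i,j)-\alpha_j|\ge\mu_j$ for all $i$. Given *surcharges* $\pi_i\ge0$, set

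$$f_i=\pi_i+\sum_j\big(\alpha_j-d(i,j)\big)_+.$$

A set $S$ *satisfies* client $j$ if $|S\cap N(j)|=1$.

**Lemma 10** *Opening a non-empty set $S$ costs at least $\alpha(J)+\pi(S)$, plus the margins of the clients that $S$ does not satisfy. If $y(N(j))=1$ for all $j$, then $(x,y)$ costs $\alpha(J)+\sum_i\pi_iy_i$.*

**Proof.** The cost of $S$ is

$$\pi(S)+\sum_j\Big[d(j,S)+\sum_{i\in S}\big(\alpha_j-d(i,j)\big)_+\Big].$$

The bracket equals $\alpha_j$ if $j$ is satisfied, and is at least $\alpha_j+\mu_j$ otherwise. For $(x,y)$, the corresponding term is $\sum_{i\in N(j)}\alpha_jy_i=\alpha_j$. □

We now lay out the wires and checks, in the manner of Marx's grid tiling reductions [25].

*Tiles.* Each node of the tree receives a *tile*, which is a $16\times16$ array of *cells* with rows and columns numbered from 0 to 15. The columns are used as follows:

- columns 2, 6 and 10 carry the shares of the node;
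- columns 1, 3 and 5 carry those of its first child;
- columns 9, 11 and 13 carry those of its second child;
- columns 0, 4 and 7 carry the key, the table and the pointer;
- column 15 is reserved for the checks.

Each check receives a block of consecutive rows, one carrying each of its wires. This uses at most 15 rows. Every unused row or column, including those in the tile of a leaf, carries a dummy wire with one possible value.

A cell has one facility for each permitted pair of a *row value* and a *column value*. Outside column 15, these are values of the wires carried by the row and the column. All pairs are permitted, except that the two values must agree when the two wires are the same. In column 15, the column value is a satisfying assignment of the check that owns the row, and it must agree with the row value. (In a dummy row, this cell has a single facility.)

We number the values of each wire, and the satisfying assignments of each check, by integers in $\{1,\dots,M\}$. Here $M$ is an absolute constant, and all shares are numbered in the same way.

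*Links.* Within a tile, we *link* all horizontally adjacent cells and all vertically adjacent cells, except that in column 15 we link only cells of the same check. We also link the bottom cell of each column that carries a child's share to the top cell of the column carrying that share in the child's tile.

Suppose that one facility is chosen in every cell of a tile, and that linked cells agree on the value of their common row or column. Such choices correspond exactly to the assignments of the wires that pass all checks.

*Coordinates.* A tile of depth $r$ has *spacing* $\sigma=2^{-r}$. If its top left cell has centre $(X,Y)$, then the cell in column $c$ and row $l$ has centre $(X+c\sigma,\,Y-l\sigma)$. The top left cells of its children have centres $(X,\,Y-16\sigma)$ and $(X+8\sigma,\,Y-16\sigma)$. The cells of depth $r$ then form a square grid of spacing $\sigma$, and every link is horizontal or vertical.

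Let $\delta>0$ be a small absolute constant. In a cell with centre $P$ and spacing $\sigma$, the facility with row value $u$ and column value $v$ is placed at $P+\delta\sigma(u,v)$.

*Discs.* Each cell receives the disc of radius $\sigma/4$ about its centre. For small $\delta$, this contains exactly the facilities of that cell.

Next consider two linked cells, with centres $P,P'$ and spacings $\sigma,\sigma'$, where $P'-P$ is a positive multiple of a coordinate unit vector $\mathbf e$. For $a=1,\dots,M-1$, add the disc that has as a diameter the segment from

$$P+\delta\sigma\big(a+\tfrac12\big)\mathbf e\qquad\text{to}\qquad P'+\delta\sigma'\big(a+\tfrac12\big)\mathbf e .$$

In the direction $\mathbf e$, each facility of these two cells is offset from the nearer end of the segment by at least $\delta\min\{\sigma,\sigma'\}/2$. Its sideways offset changes its distance from the centre of the disc by only $O(\delta^2M^2\sigma)$. So, for small $\delta$, the disc contains exactly those facilities of the first cell whose value along the link exceeds $a$, and those of the second cell whose value is at most $a$.

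It contains no other facility. Indeed, every other cell centre is at distance at least $|PP'|/\sqrt2$ from the midpoint of $PP'$, and also at least its own spacing divided by $\sqrt2$.

If one facility is open in each of the two cells, it follows that these $M-1$ clients are all satisfied if and only if the two values agree.

A disc *belongs* to the node whose tile it serves. For a link between two tiles, it belongs to the child. The estimates above give an absolute constant $\kappa>0$ such that every disc belonging to a node of depth $r$ has margin $\kappa2^{-r}$. There are $2^r$ such nodes, each with a bounded number of discs of radius $O(2^{-r})$. Hence

$$\alpha(J)=O(L). \tag{11}$$

*Surcharges.* In the tile of each leaf, pick one cell of column 15 that belongs to the check. Give the surcharge $\kappa2^{-L}$ to those of its facilities whose three shares sum to 2. All other surcharges are 0.

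**Theorem 4** *There is a constant $c_0>0$ such that, for every $k\ge2$, some instance in the Euclidean plane with unit demands has $\mathrm{OPT}\ge(1+c_0/\log k)\,\mathrm{LB}_k$ and $\mathrm{LB}_k>0$.*

**Proof.** We use the instance just constructed, and begin with $\mathrm{OPT}$. Let $S$ be a non-empty set of facilities. Call a node *bad* if some client belonging to it is not satisfied, and *clean* if none of its ancestors is bad. Let $F$ be the set of bad nodes with no bad proper ancestor.

Suppose that the root is not bad. The tiles of the clean nodes pass all checks and agree on their common shares. By Lemma 9(a), they label the clean nodes and the nodes of $F$ using allowed triples. Extend this to a valid labelling below $F$. If $n_2$ clean leaves have label 2, then Lemma 8(a) gives

$$2^{-L}n_2+\sum_{v\in F}2^{-\operatorname{depth}(v)}\ge\frac14.$$

This inequality also holds, with $n_2=0$, if the root is bad. Each of the $n_2$ leaves incurs a surcharge, and each node of $F$ incurs a margin. By Lemma 10, $\mathrm{OPT}\ge\alpha(J)+\kappa/4$.

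Next we define $y$. In the tile of a non-leaf node, let $y_i$ be the probability that facility $i$ is selected by the random assignment of Lemma 9(b). The facility selected in a cell is determined by at most two wires, or by the wires of one check. So $y_i$ does not depend on which allowed triple is used. In the tile of a leaf, take the label to be 2 with probability $1/7$ and 0 otherwise, choose uniform shares with this sum, and let $y_i$ again be the probability of selection.

Let $T$ be a set of at most $k$ clients. Their discs contain facilities from the tiles of at most $k$ leaves. Apply Lemma 8(b) to this set $U$ of leaves. Given the labelling, choose uniform shares for every label and a uniform key for every non-leaf node, all independently. This selects a set $S$ that satisfies every client. Each facility $i$ in the tile of a non-leaf node, or of a leaf in $U$, is selected with probability $y_i$.

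By Lemma 7, $(x,y)\in Q_k$, and in particular $y(N(j))=1$ for all $j$. Lemma 10 now gives $\mathrm{LB}_k\le\alpha(J)+\kappa/7$, while $\mathrm{LB}_k>0$ by Lemma 2. The theorem follows from (11) and $L\le8\log k$. □

Combining Theorems 1 and 4 gives the exact order of the gap.

**Corollary 1** *In Euclidean space of any fixed dimension at least two, the worst-case ratio is $1+\Theta(1/\log k)$.*

## 5 Concluding Remarks

A finite instance in the Euclidean plane is also an instance on a planar graph: join all pairs of points by segments, and add a vertex at every crossing. Theorem 4 therefore shows that $k(h,\varepsilon)$ must be at least exponential in $1/\varepsilon$ when $h\ge5$. The value given by our proof of Theorem 2 is far larger, and we have not determined the true rate for planar or minor-free graphs.

Our results concern worst cases with metric costs. They do not predict the gap closed on a particular benchmark, and the values of $k$ that they require are too large for direct use. The instances of Theorem 4 have opening costs that range over many orders of magnitude. It would be interesting to know whether the gap in the plane falls polynomially in $k$ when all opening costs are equal.
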